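\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Barrier Proof of the Optimal Spectral Transition\\ in Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defilippis, Dandi, Mergny, Krzakala and Loureiro proposed a spectral estimator for Gaussian multi-index models that is designed to work as soon as the sample ratio exceeds the message passing threshold. We give a short, self-contained proof of its transition. The samples are inserted one at a time below a moving matrix barrier. A single resolvent identity then yields the bulk law, the bound on its edge, the top eigenvalue and weak recovery. No theorem of random matrix theory or free probability is used, and the matrix weights need neither commute nor be bounded below. Two assertions of the original theorem, that the top eigenvalue tends to $1$ and that the bulk ends strictly below $1$, require additional hypotheses. We prove each under a necessary and sufficient condition, and find the correct values otherwise.
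\end{abstract}

\tableofcontents

\section{Introduction}

In a multi-index model, the label $y$ depends on a Gaussian vector $x\in\R^d$ only through $p$ hidden projections $W_\star^Tx$. Phase retrieval and two-layer networks of fixed width are standard instances. Given $n\approx\alpha d$ samples, the first task is to find an estimator that correlates with $W_\star$. Troiani et al.\ \cite{Tro} computed the ratio $\alpha_c$ above which message passing amplifies a small initial correlation.

To remove the need for that initial correlation, Defilippis et al.\ \cite{DDMKL} introduced the matrix
\[
T=\sum_{i=1}^n\cT(y_i)\otimes x_ix_i^T,
\]
where $\cT(y)$ is an explicit $p\times p$ weight. Their main spectral theorem \cite[Theorem 3.11]{DDMKL} concerns commuting weights and $\alpha>\alpha_c$. It states that the top eigenvalue of $T$ tends to $\lambda_s=1$, and that the spectral distribution has a limit supported below a constant $\lambda_b<1$. Their Conjecture 3.10 predicts an outlier and weak recovery for general weights. The existing proofs first analyze the noise part of $T$ up to its edge, relying on deep results, and then put the signal back. We ask:

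\begin{center}
\emph{Can the transition be read directly from the effect of adding one sample?}
\end{center}

\paragraph{Main contributions ---}
We show that it can. The proof has three steps.
\begin{enumerate}
\item Every admissible $p\times p$ matrix $S$ gives an explicit deterministic upper bound on $T$ in the positive semidefinite order (Proposition \ref{prop:upper}). This one inequality controls the bulk, the outliers and the overlap. Signal and noise are handled together.
\item When $S$ is a stable solution of a fixed point equation, the same computation shows that the bound is attained (Proposition \ref{prop:lower}).
\item For the weight $\cT$, a first order expansion at $S=I$ produces the threshold $\alpha_c$.
\end{enumerate}
The probabilistic inputs are tail bounds for Gaussian quadratic forms and the maximal inequality for nonnegative supermartingales. All spectral parameters are real, and all limits are almost sure.

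Theorem 3.11 of \cite{DDMKL} cannot be proved exactly as printed: Section \ref{sec:examples} gives a model with diagonal weights in which $\lambda_s>1$ and $\lambda_b=1$. We prove the convergence statements for every $\alpha>\alpha_c$, without assuming commutation. For commuting weights we then prove $\lambda_s=1$ and $\lambda_b<1$ in exactly the cases where they are true. These include all the commuting examples of \cite{DDMKL}.

\paragraph{Other related works ---}
For $p=1$, the transition is due to Lu and Li \cite{LL} and its optimal form to Mondelli and Montanari \cite{MM}. The argument of \cite{DDMKL} adapts \cite{LL} and takes the strong convergence of the noise block as an input. Kova\v{c}evi\'c, Zhang and Mondelli \cite{KZM} treat bounded scalar weights for all $p$.

The closest work is that of Krzakala, Mergny and Piccolo \cite{KMP}, who established the transition for bounded noncommuting weights. They develop existence, continuation and stability for a nonlinear matrix Dyson equation. They then linearize, apply the comparison theorem of \cite{BCSvH}, bound the resulting free operator on Fock space, and analyze a Schur complement. None of this machinery is needed here. The outlier equation, a variational formula for the edge, and the restriction of $\cT$ to a subspace given by Perron--Frobenius theory already appear in \cite{KMP}. That paper also describes the subcritical phase and proves optimality among all bounded weights. These two results are not part of the theorem of \cite{DDMKL}, and we do not reprove them.

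Our method is a matrix-valued version of the barrier argument of Batson, Spielman and Srivastava \cite{BSS}, which Srivastava and Vershynin \cite{SV} brought to random covariance matrices. Extra shifts that keep the barrier away from the spectrum are an idea of Chafa\"i and Tikhomirov \cite{CT}; see also \cite{Sharp}. Moving the spectral parameter so that the resolvent is nearly a martingale is the method of characteristics, as in \cite{vSW}. Our formulas for $\lambda_b$ and $\lambda_s$ are of Lehner's type \cite{Leh}. Such formulas were applied to spiked models in \cite{BCSvH,Kun}.

\section{Setting and Notations}

\paragraph{Notations ---}
We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of a symmetric matrix and $\preceq$ for the positive semidefinite order. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Limits are taken as $d\to\infty$, with $n/d\to\alpha\in(0,\infty)$ and $p$ fixed.

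\paragraph{The model ---}
The samples $(x_i,y_i)$ are independent, with $x_i\sim\mathsf N(0,I_d/d)$ and $y_i\sim\mathsf P(\cdot\mid W_\star^Tx_i)$. We take $W_\star\in\R^{d\times p}$ deterministic with $\Sigma:=W_\star^TW_\star/d\to I_p$. By conditioning, this covers the Gaussian $W_\star$ of \cite{DDMKL}. Symbols $z,y$ without a sample index refer to $z\sim\mathsf N(0,I_p)$ and $y\sim\mathsf P(\cdot\mid z)$. Set
\[
C(y)=\E[zz^T\mid y],\qquad G=C-I,\qquad \cT=GC^{-1}=I-C^{-1}.
\]
We assume only that $C(y)$ is almost surely invertible, which is needed to define $T$. Note that $\E G=0$ and $\E\|G\|^2<\infty$. The threshold of \cite{Tro} is given by
\[
\alpha_c^{-1}=\sup\{\|\cF(M)\|_F: M\succeq0,\ \|M\|_F=1\},\qquad \cF(M)=\E[GMG].
\]

\begin{definition}[Weak recovery]
Reshape a unit vector $w\in\R^q\otimes\R^d$ into $\hat W=\sqrt d\operatorname{mat}(w)\in\R^{d\times q}$. We say that $w$ \emph{weakly recovers} $W_\star$ if $\liminf\|\hat W^TW_\star/d\|_F>0$ almost surely.
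\end{definition}

\paragraph{Blocks ---}
Write $\R^p$ as an orthogonal sum of minimal subspaces $V_l$ that are almost surely invariant under the symmetric matrix $C(y)$. We call these the \emph{blocks}. Let $C_l,G_l,\cT_l$ be the restrictions to $V_l$, and define $\cF_l$ and $\alpha_l\in(0,\infty]$ from $G_l$ as above. Then $T$ is the direct sum of the matrices $T^{(l)}=\sum_i\cT_l(y_i)\otimes x_ix_i^T$. The jointly diagonalizable case is the one in which all blocks are lines.

\section{Main Technical Results}

\subsection{Arbitrary weights}

Let $A(y)$ be a measurable symmetric $q\times q$ weight with $A\preceq I$, and let $T_A=\sum_iA(y_i)\otimes x_ix_i^T$. No lower bound or moment condition is imposed on $A$.

\begin{definition}
A $q\times q$ matrix $S\succ0$ is \emph{admissible} if $S^{-1}-A(y)\succeq cI$ almost surely, for some $c>0$. For such $S$, put
\[
B_S=A(I-SA)^{-1},\qquad \Lambda(S)=S^{-1}+\alpha\E B_S,\qquad \Gamma(S)=\alpha\E[B_S\otimes C].
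\]
With infima over admissible $S$, define
\begin{equation}\label{eq:const}
\lambda_b=\inf_S\lambda_1(\Lambda(S)),\qquad
\lambda_s=\inf_S\max\{\lambda_1(\Lambda(S)),\lambda_1(\Gamma(S))\}.
\end{equation}
\end{definition}

Appendix \ref{app:const} relates \eqref{eq:const} to the constants that \cite{DDMKL} defines by state evolution.

\begin{theorem}\label{thm:general}
The following hold almost surely.
\begin{enumerate}
\item[(i)] $\limsup\lambda_1(T_A)\le\lambda_s$ and $\limsup\lambda_{pq+1}(T_A)\le\lambda_b$.
\item[(ii)] The empirical spectral distribution of $T_A$ converges weakly to a deterministic probability measure on $(-\infty,\lambda_b]$.
\item[(iii)] If $\lambda_s>\lambda_b$, then $\lambda_1(T_A)\to\lambda_s$ and any leading eigenvector weakly recovers $W_\star$.
\end{enumerate}
\end{theorem}

The limit in (ii) is called a density in \cite{DDMKL}. We read this as a probability law, since it has an atom at $0$ whenever $\alpha<1$. The theorem is proved in Appendix \ref{app:general}.

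\subsection{The optimal weight}

From now on in the main text, $A=\cT$, so that $T_A=T$.

\begin{theorem}\label{thm:main}
Let $\alpha>\alpha_c$.
\begin{enumerate}
\item[(i)] We have $\lambda_b\le1\le\lambda_s$. Almost surely, $\lambda_1(T)\to\lambda_s$, some eigenvalue of $T$ tends to $1$, and the empirical spectral distribution converges weakly to a law on $(-\infty,\lambda_b]$.
\item[(ii)] We have $\lambda_b<1$ if and only if every block satisfies
\begin{equation}\label{eq:gap}
\alpha>\alpha_l,\qquad\text{or}\qquad \alpha<\alpha_l\ \text{ and $C_l$ is essentially bounded.}
\end{equation}
In that case, and also whenever $\lambda_s>1$, any leading eigenvector of $T$ weakly recovers $W_\star$.
\item[(iii)] There is always a block with $\alpha_l=\alpha_c$. For every block with $\alpha_l<\alpha$, any leading eigenvector of $T^{(l)}$ weakly recovers $W_\star$.
\end{enumerate}
\end{theorem}

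The blocks depend only on the channel $\mathsf P$. Part (iii) therefore gives a spectral estimator that succeeds for every $\alpha>\alpha_c$ without side information. If there is only one block, that estimator is the leading eigenvector of $T$ itself.

\begin{corollary}[Jointly diagonalizable case]\label{cor:diag}
Suppose that $C(y)$ has an orthonormal eigenbasis independent of $y$, and let $\alpha>\alpha_c$. If $\alpha>\alpha_l$, let $a_l>1$ solve $\alpha\E[G_l^2/(a_lC_l-G_l)]=1$. Otherwise let $a_l=1$. Then $\lambda_1(T)\to1$ almost surely if and only if
\begin{equation}\label{eq:cross}
\alpha\,\E\frac{G_lG_k}{a_lC_l-G_l}\le1\qquad\text{for all }k\ne l.
\end{equation}
If the eigenvalues $C_1(y),\dots,C_p(y)$ have the same law, then \eqref{eq:gap} and \eqref{eq:cross} both hold. In that case $\lambda_b<\lambda_s=1$ for every $\alpha>\alpha_c$.
\end{corollary}

Both statements are proved in Appendix \ref{app:optimal}.

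\section{Examples}\label{sec:examples}

\paragraph{The commuting examples of \cite{DDMKL}.}
For single-index models, for $y=\|z\|^2/p$, and for $y=z_1\cdots z_p$ with $p\ge3$, the matrix $C$ is scalar. For $y=z_1z_2$ and $y=\operatorname{sign}(z_1z_2)$, its eigenvectors are $(1,\pm1)$, and the symmetry $z_2\mapsto-z_2$ exchanges its eigenvalues. In all these cases the eigenvalues have the same law. Hence $\lambda_b<\lambda_s=1$ and weak recovery holds for every $\alpha>\alpha_c$. No truncation is needed, although for $y=\|z\|^2/p$ the weight $\cT=(1-1/y)I$ is unbounded.

\paragraph{A model with $\lambda_s>1$ and $\lambda_b=1$.}
Let $f$ be even, with $|f|\le1/3$, $\E f(z_1)=0$ and $\kappa:=\E[z_1^2f(z_1)]>0$. Take $p=2$, $y\in\{\pm1\}$ and
\[
\mathsf P(y\mid z)=\tfrac12\bigl(1+2yf(z_1)+yf(z_2)\bigr).
\]
Then $y$ is uniform, $\E[z\mid y]=0$ and $G(y)=y\operatorname{diag}(2\kappa,\kappa)$. The hypotheses of \cite[Theorem 3.11]{DDMKL} hold, with $\alpha_c=\alpha_1=1/(4\kappa^2)$ and $\alpha_2=1/\kappa^2$. By the law of large numbers, the Rayleigh quotient of $T$ at $e_2\otimes W_\star e_1$ tends to
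\[
\alpha\,\E\Bigl[\frac{\kappa y}{1+\kappa y}(1+2\kappa y)\Bigr]=\frac{\alpha\kappa^2}{1-\kappa^2}.
\]
This exceeds $1$ for all $\alpha\ge\alpha_2$. At $\alpha=\alpha_2$ we also have $\lambda_b=1$, by Theorem \ref{thm:main}. The outline in \cite[Appendix C.3]{DDMKL} takes the top outlier of block $l$ to come from the $l$-th hidden direction. Here the second block responds more strongly to the first direction.

\section{Conclusion and Perspectives}

The transition of the symmetric estimator follows from one operator inequality and its case of equality, both proved by adding samples one at a time. We have not treated the non-symmetric matrix of \cite{DDMKL}, whose spectrum is the subject of their Conjecture 3.5. In the degenerate case $\lambda_b=\lambda_s=1$, we obtain weak recovery from a block of $T$ and make no claim about the leading eigenvector of the whole matrix. Deciding that case would require comparing the blocks at a finer scale.

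\appendix

\section{Proof of Theorem \ref{thm:general} -- Arbitrary Weights}\label{app:general}

Constants $K,c>0$ do not depend on $d$ or on the sample index, and $K$ may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-r})$ for every $r$. By Borel--Cantelli, it then holds almost surely for all large $d$.

\subsection{Adding one sample}

Whenever $S\succ0$ and $S^{-1}\succ A$, and likewise for $S'$, we have
\begin{equation}\label{eq:B}
\begin{gathered}
B_S=A+A(S^{-1}-A)^{-1}A=S^{-1}(S^{-1}-A)^{-1}S^{-1}-S^{-1},\\
B_S-B_{S'}=B_S(S-S')B_{S'}.
\end{gathered}
\end{equation}
Thus $B_S$ is symmetric and increasing in $S$, and $B_S\succeq-S^{-1}$. Near an admissible $S$, it is bounded and Lipschitz in $S$, uniformly in $y$.

Put $X_k=I_q\otimes x_k\in\R^{qd\times q}$, $A_k=A(y_k)$ and $T_k=\sum_{j\le k}X_jA_jX_j^T$, so that $T_n=T_A$. For a matrix $N$ with $d\times d$ blocks $N_{\mu\nu}$, let $\tau(N)=(d^{-1}\Tr N_{\mu\nu})_{\mu,\nu\le q}$. For deterministic $N$ this equals $\E[X_1^TNX_1]$, so $\tau$ preserves order.

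Here is the identity that drives the proof. Suppose that $H\succ0$ and $\hat H=H+F\succ0$, with inverses $R$ and $\hat R$. Put $\hat S=X_k^T\hat RX_k\succ0$. If $\hat S^{-1}\succ A_k$, then $\hat H-X_kA_kX_k^T\succ0$ and
\begin{equation}\label{eq:step}
(\hat H-X_kA_kX_k^T)^{-1}-R=\hat R\bigl(X_kB_{\hat S}(y_k)X_k^T-F-FRF\bigr)\hat R.
\end{equation}
Indeed, $\hat R^{1/2}X_kA_kX_k^T\hat R^{1/2}$ has the same nonzero eigenvalues as $\hat S^{1/2}A_k\hat S^{1/2}\prec I$, which gives positivity. The formula is Woodbury's identity combined with $R-\hat R=\hat R(F+FRF)\hat R$.

We will choose the shift $F$ to cancel the mean of the first term. For admissible $S$, set
\[
D_S=\E[X_1B_S(y_1)X_1^T],\qquad \xi_k=X_kB_S(y_k)X_k^T-D_S.
\]
Let $O=W_\star(W_\star^TW_\star)^{-1/2}$ and $J=I_q\otimes O$, so that $J^TJ=I$. For $\Gamma$ of size $qp$ and $\Lambda$ of size $q$, write
\[
[\Gamma,\Lambda]=J\Gamma J^T+\Lambda\otimes(I_d-OO^T).
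\]
This matrix acts as $\Gamma$ on the signal space and as $\Lambda$ on its complement. The vector $(I-OO^T)x_1$ is centered and independent of $(O^Tx_1,y_1)$. Also, $\sqrt d\,O^Tx_1=\Sigma^{-1/2}W_\star^Tx_1$ with $W_\star^Tx_1\sim\mathsf N(0,\Sigma)$. Since $B_S$ is bounded, dominated convergence for the Gaussian densities gives, in operator norm,
\begin{equation}\label{eq:mean}
nD_S=[\Gamma(S),\Lambda(S)-S^{-1}]+o(1).
\end{equation}
In particular, $\|D_S\|\le K/d$.

\begin{lemma}\label{lem:conc}
Let $N_1,\dots,N_n$ be $qd\times qd$ matrices, where $N_k$ depends only on the first $k-1$ samples. W.o.p., for all $k\le n$,
\begin{equation}\label{eq:quad}
\|X_k^TN_kX_k-\tau(N_k)\|\le d^{-1}\|N_k\|_F\log^2d.
\end{equation}
If moreover $\|N_k\|_*\le Kd^{3/4}$ always holds, then w.o.p., for all $k\le n$,
\begin{equation}\label{eq:mart}
\Bigl|\sum_{j\le k}\Tr(N_j\xi_j)\Bigr|\le d^{-1/10}\Bigl(1+\frac1d\sum_{j\le k}\|N_j\|_*\Bigr).
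\end{equation}
\end{lemma}

\begin{proof}
We use two standard facts \cite[Sections 2.7--2.8]{Ver}. For independent standard Gaussians $g_i$, the sum $\sum b_i(g_i^2-1)$ has subexponential norm at most $K\|b\|_2$. A centered variable $m$ of subexponential norm at most $b$ satisfies $\E e^{\theta m}\le e^{K\theta^2b^2}$ for $|\theta|b\le c$.

Condition on the first $k-1$ samples. By diagonalization, each entry of the matrix in \eqref{eq:quad} has subexponential norm at most $K\|N_k\|_F/d$. A union bound proves \eqref{eq:quad}.

For a unit vector $u$, the Gaussian vector $X_k^Tu$ has mean square length $1/d$. By the singular value decomposition of $N_k$ and the boundedness of $B_S$, the centered variable $m_k=\Tr(N_k\xi_k)$ has subexponential norm at most $Kb_k$, where $b_k=\|N_k\|_*/d\le Kd^{-1/4}$. With $\theta=d^{1/8}$, the processes $\exp\sum_{j\le k}(\pm\theta m_j-K\theta^2b_j^2)$ are therefore supermartingales starting at $1$. By the maximal inequality, each ever exceeds $e^{\log^2d}$ with probability at most $e^{-\log^2d}$. Otherwise $|\sum_{j\le k}m_j|\le d^{-1/8}(\log^2d+K\sum_{j\le k}b_j)$ for all $k$.
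\end{proof}

\subsection{The upper barrier}

\begin{proposition}\label{prop:upper}
Let $S$ be admissible and $\eta>0$. W.o.p., for all $k\le n$,
\[
T_k\preceq[0,S^{-1}]+kD_S+\eta I.
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$ and let $H_0=[0,S^{-1}]+\varepsilon I$. We write $R_k=H_k^{-1}$ and $\hat R_k=\hat H_k^{-1}$. Since $\tau(R_0)\to(S^{-1}+\varepsilon I)^{-1}\prec S$, there is $c>0$ with $\tau(R_0)\preceq S-2cI$ for large $d$. Call the index $k$ \emph{good} if
\[
H_k\succ0\qquad\text{and}\qquad\tau(R_k)\preceq S-cI.
\]
As long as $0,\dots,k-1$ are good, define
\[
r_k=d^{-3/4}\,\mathbf 1\{\|R_{k-1}\|>d^{3/4}\},\quad
\hat H_k=H_{k-1}+D_S+(\varepsilon/d+r_k)I,\quad
H_k=\hat H_k-X_kA_kX_k^T.
\]
The shift $r_k$ moves the barrier away when an eigenvalue comes too close to it.

\emph{Deterministic bounds.} We have $H_{k-1}+r_kI\succeq d^{-3/4}I$ and $\|D_S\|\le K/d$. Hence
\[
0\prec\hat R_k\preceq(1+Kd^{-1/4})R_{k-1},\qquad\|\hat R_k\|\le2d^{3/4},\qquad\Tr\hat R_k\le Kd.
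\]
If $r_k\ne0$, the smallest eigenvalue of $\hat H_k$ is at most $3d^{-3/4}$. So $w_k:=d^{-2}\Tr\hat R_k^2$ satisfies
\begin{equation}\label{eq:w}
w_k\le Kd^{-1/4},\qquad\text{and}\qquad w_k\ge d^{-1/2}/9\quad\text{if }r_k\ne0.
\end{equation}

Apply \eqref{eq:quad} to $N_k=\hat R_k$. Apply \eqref{eq:mart} to the $q^2$ sequences $N_k=d^{-1}\hat R_k(e_\nu e_\mu^T\otimes I_d)\hat R_k$, which satisfy $\|N_k\|_*\le dw_k$ and $\Tr(N_k\xi_k)=\tau(\hat R_k\xi_k\hat R_k)_{\mu\nu}$. In both cases, set $N_k=0$ if an earlier index is not good. On the resulting event, we show by induction that every index is good.

\emph{Induction step.} Suppose that $0,\dots,k-1$ are good. For $j\le k$,
\[
\hat S_j:=X_j^T\hat R_jX_j\preceq\tau(\hat R_j)+\sqrt{w_j}\,(\log^2d)\,I\preceq S.
\]
Thus \eqref{eq:step} applies, $H_j\succ0$, and $B_{\hat S_j}\preceq B_S$. Dropping the term $-FRF\preceq0$ gives
\[
R_j-R_{j-1}\preceq\hat R_j\xi_j\hat R_j-(\varepsilon/d+r_j)\hat R_j^2.
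\]
Apply $\tau$ and sum over $j$:
\begin{equation}\label{eq:budget}
\tau(R_k)+\sum_{j\le k}(\varepsilon/d+r_j)\tau(\hat R_j^2)\preceq\tau(R_0)+qd^{-1/10}\Bigl(1+\sum_{j\le k}w_j\Bigr)I.
\end{equation}
Taking the trace gives $\sum_{j\le k}(\varepsilon+dr_j)w_j\le K+q^2d^{-1/10}\sum_{j\le k}w_j$. For large $d$, this and \eqref{eq:w} imply
\[
\sum_{j\le k}w_j\le K,\qquad\sum_{j\le k}r_j\le Kd^{-1/2}.
\]
Inserting the first bound in \eqref{eq:budget} gives $\tau(R_k)\preceq\tau(R_0)+Kd^{-1/10}I\preceq S-cI$. So $k$ is good.

Finally, $0\prec H_k=[0,S^{-1}]+kD_S+(\varepsilon+k\varepsilon/d+\sum_{j\le k}r_j)I-T_k$. Take $\varepsilon<\eta/(1+\alpha)$.
\end{proof}

For $k=n$, the proposition and \eqref{eq:mean} give, almost surely,
\begin{equation}\label{eq:master}
T_A\preceq[\Gamma(S),\Lambda(S)]+o(1)I.
\end{equation}
The range of $J$ has dimension $pq$. Theorem \ref{thm:general}(i) follows from the Courant--Fischer formula, applied along minimizing sequences in \eqref{eq:const}.

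\subsection{The barrier is attained}

Call an admissible $S$ a \emph{stable solution at $\lambda$} if $\Lambda(S)=\lambda I$ and some admissible $S'\succ S$ has $\Lambda(S')\prec\lambda I$.

\begin{lemma}\label{lem:fixed}
Let $S'$ be admissible with $\Lambda(S')\prec\lambda I$. There is a stable solution $S\prec S'$ at $\lambda$, and it dominates every $sI\preceq S'$ with $s>0$ and $\Lambda(sI)\succeq\lambda I$. In particular, stable solutions exist at every $\lambda>\lambda_b$.
\end{lemma}

\begin{proof}
On $\{0\prec S\preceq S'\}$, the map $\Phi(S)=(\lambda I-\alpha\E B_S)^{-1}$ is positive definite, continuous and increasing, and $\Phi(S')\prec S'$. For $s$ as in the statement, $\Phi(sI)\succeq sI$. Such $s$ exist, because bounded convergence gives
\begin{equation}\label{eq:small}
s\Lambda(sI)=I+\alpha\E[sA(I-sA)^{-1}]\to I\qquad(s\downarrow0).
\end{equation}
The iterates $\Phi^j(S')$ decrease and stay above $sI$. Their limit is the required solution.
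\end{proof}

\begin{proposition}\label{prop:lower}
Let $S$ be a stable solution at $\lambda$. The following hold almost surely.
\begin{enumerate}
\item[(a)] If $\lambda_1(\Gamma(S))>\lambda$, then $\liminf\lambda_1(T_A)>\lambda$.
\item[(b)] If $\lambda$ is an eigenvalue of $\Gamma(S)$, then some eigenvalue of $T_A$ tends to $\lambda$.
\item[(c)] If $\lambda>\lambda_s$, then $\tau((\lambda I-T_A)^{-1})\to S$.
\end{enumerate}
\end{proposition}

\begin{proof}
We run the same process without the extra shifts. For a large constant $\sigma$, let
\[
H_k=[\sigma I,S^{-1}]+kD_S-T_k,\qquad\hat H_k=H_{k-1}+D_S,
\]
and define $R_k,\hat R_k,\hat S_k$ as before. Proposition \ref{prop:upper} at $S'$ and \eqref{eq:mean} show that w.o.p., for all $k$,
\[
H_k\succeq\Bigl[(\sigma-K)I,\ \bigl(1-\tfrac kn\bigr)(S^{-1}-S'^{-1})+\tfrac kn\bigl(\Lambda(S)-\Lambda(S')\bigr)\Bigr]-2\eta I\succeq cI,
\]
provided $\sigma>K$ and $\eta$ is small. Hence $R_k$ and $\hat R_k$ are bounded.

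For deterministic $\rho$ with $\|\rho\|_*\le1$, apply Lemma \ref{lem:conc} to $N_k=\hat R_k\rho\hat R_k$. Also apply \eqref{eq:quad} to $\hat R_k$. In both cases, replace the matrix by $0$ unless $H_{k-1}\succeq cI$. Put $\delta_k=\|\tau(R_k)-S\|$, so that $\delta_0\le K/d$ and $\|\hat S_k-S\|\le\delta_{k-1}+d^{-1/3}$. While $\delta_0,\dots,\delta_{k-1}$ are below a small constant, \eqref{eq:step} gives, for $j\le k$,
\[
\Tr\rho(R_j-R_{j-1})=\Tr(N_j\xi_j)+\Tr\bigl[(B_{\hat S_j}-B_S)(y_j)\,X_j^TN_jX_j\bigr]+O(d^{-2}).
\]
Sum over $j$, and use \eqref{eq:mart} and the Lipschitz bound on $B_S$:
\begin{equation}\label{eq:gron}
|\Tr\rho(R_k-R_0)|\le Kd^{-1/10}+K\sum_{j\le k}(\delta_{j-1}+d^{-1/3})\|X_j^TN_jX_j\|.
\end{equation}

First take $\rho=d^{-1}e_\nu e_\mu^T\otimes I_d$. Then $\|N_j\|\le K/d$, and \eqref{eq:quad} gives $\|X_j^TN_jX_j\|\le K/d$. Thus $\delta_k\le Kd^{-1/10}+\frac Kd\sum_{j<k}\delta_j$. By induction, $\delta_k\le Kd^{-1/10}(1+K/d)^k=O(d^{-1/10})$ for all $k\le n$.

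Next take $\rho=Je_ae_b^TJ^T$ with $a,b\le qp$. Since $\|\tau(N_j)\|\le\|N_j\|_*/d$, \eqref{eq:quad} gives $\|X_j^TN_jX_j\|\le Kd^{-1}\log^2d$. So the right side of \eqref{eq:gron} tends to $0$. We have shown that almost surely
\[
\tau(R_n)\to S,\qquad J^TR_nJ\to\sigma^{-1}I.
\]
Moreover, by \eqref{eq:mean} and $\Lambda(S)=\lambda I$,
\begin{equation}\label{eq:rank}
\lambda I-T_A=H_n+J\bigl((\lambda-\sigma)I-\Gamma(S)\bigr)J^T+o(1).
\end{equation}

Let $\Gamma(S)u=\gamma u$ with $\|u\|=1$, and put $v=\sigma R_nJu$. Then $\|v\|\le\sigma/c$ and $J^Tv\to u$. By \eqref{eq:rank},
\[
(T_A-\lambda I)v=(\gamma-\lambda)Ju+o(1),\qquad\text{so}\qquad v^T(T_A-\lambda I)v\to\gamma-\lambda.
\]
The second relation proves (a). The first proves (b), since $\liminf\|v\|\ge1$. If $\lambda>\lambda_s$, then $(\lambda I-T_A)^{-1}$ is bounded by Theorem \ref{thm:general}(i). By \eqref{eq:rank}, it differs from $R_n$ by a bounded matrix of rank at most $pq$, plus $o(1)$. This proves (c).
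\end{proof}

\subsection{End of the proof}

\paragraph{Bulk.}
By part (i), every vague limit point $\mu$ of the spectral distributions is a subprobability measure on $(-\infty,\lambda_b]$. For each rational $\lambda>\lambda_s$, fix a stable solution $S_\lambda$ from Lemma \ref{lem:fixed}, using $S'=I/2$ when $\lambda$ is large. Proposition \ref{prop:lower}(c) gives
\[
\int\frac{\mu(dt)}{\lambda-t}=\frac1q\Tr S_\lambda.
\]
These values determine $\mu$. For any $\varepsilon\in(0,1)$, Lemma \ref{lem:fixed} and \eqref{eq:small} give $S_\lambda\succeq(1-\varepsilon)\lambda^{-1}I$ for large $\lambda$. So $\mu$ has mass $1$, which proves (ii).

\paragraph{Top eigenvalue and overlap.}
Let $\lambda_b<\lambda<\lambda_s$, and let $S$ be a stable solution at $\lambda$. The definition of $\lambda_s$ forces $\gamma:=\lambda_1(\Gamma(S))\ge\lambda_s>\lambda$. Proposition \ref{prop:lower}(a) gives $\liminf\lambda_1(T_A)>\lambda$. Letting $\lambda\uparrow\lambda_s$ along a sequence and using (i), we get $\lambda_1(T_A)\to\lambda_s$.

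Now fix one such $\lambda$. If $w$ is a unit leading eigenvector and $m=\|J^Tw\|$, then \eqref{eq:master} gives $\lambda_1(T_A)\le\gamma m^2+\lambda(1-m^2)+o(1)$. Therefore
\[
\liminf m^2\ge\frac{\lambda_s-\lambda}{\gamma-\lambda}>0.
\]
Since $\|\hat W^TW_\star/d\|_F=m+o(1)$, this proves (iii).\qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:diag} -- The Optimal Weight}\label{app:optimal}

The weight $\cT$ is special because $B_I=G$ has mean zero. The matrix $I$ need not be admissible, but \eqref{eq:B} holds at $S=I$ for almost every $y$, since $\cT(y)\prec I$. For $0\prec S\prec I$ we have $-S^{-1}\preceq B_S\preceq G$, which justifies dominated convergence as $S\to I$ from below. In particular $\Lambda(sI)\to I$ as $s\uparrow1$, so $\lambda_b\le1$.

\subsection{The threshold}

\paragraph{Perron matrices.}
The map $\cF$ is self-adjoint on symmetric matrices and preserves the positive semidefinite cone. Splitting $M$ into positive and negative parts gives $|\langle M,\cF(M)\rangle|\le\langle|M|,\cF(|M|)\rangle$. Hence the norm of $\cF$ is an eigenvalue with an eigenmatrix $M\succeq0$, and it equals $1/\alpha_c$. Some diagonal block of $M$ is nonzero, and it is an eigenmatrix of $\cF_l$ with the same eigenvalue. As each $\cF_l$ is a restriction of $\cF$, we get $\alpha_c=\min_l\alpha_l$.

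In the same way, $\cF_l(M_l)=M_l/\alpha_l$ for some nonzero $M_l\succeq0$. If $u\in\ker M_l$, then $\E\|M_l^{1/2}G_lu\|^2=0$. So $\ker M_l$ is invariant, and minimality of $V_l$ gives $M_l\succ0$.

\paragraph{The gap.}
Work on one block, with $A=\cT_l$, and let $S'=I-tM_l$. This matrix is admissible for small $t>0$. If $C_l$ is bounded, it is also admissible for small $t<0$. By \eqref{eq:B}, $B_{S'}=G_l-tB_{S'}M_lG_l$. Therefore
\begin{equation}\label{eq:expand}
\Lambda(I-tM_l)=I+t\Bigl(1-\frac\alpha{\alpha_l}\Bigr)M_l+o(t).
\end{equation}
Under \eqref{eq:gap}, we can choose $t$ so that $\Lambda(S')\prec I$. If all blocks satisfy \eqref{eq:gap}, the direct sum of these matrices $S'$ shows that $\lambda_b<1$.

\paragraph{The eigenvalue at $1$.}
Work on a block with $\alpha_l<\alpha$. By \eqref{eq:expand} with $t>0$ and Lemma \ref{lem:fixed}, there is a stable solution $S\prec I$ at $\lambda=1$. Multiplying $B_S(I-S\cT_l)=\cT_l$ on the right by $C_l$ gives $B_S(I-S)C_l=G_l-B_SS$. Since $\alpha\E B_S=I-S^{-1}$,
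\[
\alpha\E[B_S(I-S)C_l]=I-S.
\]
On $q\times p$ matrices, $\Gamma(S)$ acts by $U\mapsto\alpha\E[B_SUC]$. So $I-S$, extended by zero on the other blocks, is an eigenvector with eigenvalue $1$. By Proposition \ref{prop:lower}(b), an eigenvalue of $T^{(l)}$, and hence of $T$, tends to $1$.

Theorem \ref{thm:general}(i) now gives $\lambda_s\ge1$, both for this block and for the full weight. For the block we also have $\lambda_b<1$, so Theorem \ref{thm:general}(iii) proves Theorem \ref{thm:main}(iii). For the full weight there are two cases. If $\lambda_s>\lambda_b$, Theorem \ref{thm:general}(iii) applies. Otherwise $\lambda_s=\lambda_b=1$, and $1\le\liminf\lambda_1(T)\le\limsup\lambda_1(T)\le1$. Together with Theorem \ref{thm:general}(ii), this proves Theorem \ref{thm:main}, apart from the necessity of \eqref{eq:gap}.

\subsection{Necessity of the gap condition}

For $Y\succ0$ and any $N$, completing the square gives $AY^{-1}A\succeq AN+N^TA-N^TYN$. Use this in \eqref{eq:B} with $Y=S^{-1}-A$ and $N=(S_0^{-1}-A)^{-1}A=S_0B_{S_0}$. We obtain the tangent inequality
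\begin{equation}\label{eq:tangent}
B_S\succeq B_{S_0}-B_{S_0}S_0\,(S^{-1}-S_0^{-1})\,S_0B_{S_0}.
\end{equation}
Suppose that $S$ is admissible for $\cT$ and $\Lambda(S)\prec I$. Put $\Theta=S^{-1}-I$. Taking $S_0=I$ in \eqref{eq:tangent} gives $\Theta-\alpha\cF(\Theta)\prec0$. Each diagonal block therefore satisfies $\Theta_l-\alpha\cF_l(\Theta_l)\prec0$. Pairing with $M_l$ excludes $\alpha=\alpha_l$. If $\alpha<\alpha_l$, applying the convergent series $\sum_{j\ge0}(\alpha\cF_l)^j$ gives $\Theta_l\prec0$. Admissibility then gives $C_l^{-1}\succ-\Theta_l\succ0$, so $C_l$ is bounded.\qed

\subsection{The jointly diagonalizable case}

Work on the line $V_l$ with $S=1/a$, where $a>1$. Put $h_k(a)=\E[G_lG_k/(aC_l-G_l)]$. The denominator is at least $1$, so $h_k$ is continuous on $[1,\infty)$. From $B_{1/a}=aG_l/(aC_l-G_l)$ and $\E G_l=0$, we get
\[
\Lambda(1/a)=1+(a-1)\bigl(1-\alpha h_l(a)\bigr),\qquad
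\Gamma(1/a)=\operatorname{diag}\Bigl(\Lambda(1/a)+a\bigl(\alpha h_k(a)-1\bigr)\Bigr)_{k\le p}.
\]
The function $h_l$ decreases from $1/\alpha_l$ to $0$, strictly unless $G_l=0$. Hence $a_l$ is well defined and $\alpha h_l(a_l)\le1$. Also, $\Lambda(1/a)$ is strictly increasing for $a>a_l$ and tends to $1$ as $a\downarrow a_l$.

If \eqref{eq:cross} holds, letting $a\downarrow a_l$ on every block gives $\lambda_s\le1$, so $\lambda_1(T)\to1$. Suppose instead that \eqref{eq:cross} fails at $(l,k)$. For $a$ slightly above $a_l$, the number $1/a$ is a stable solution at $\lambda=\Lambda(1/a)>1$, and $\lambda_1(\Gamma(1/a))>\lambda$. Proposition \ref{prop:lower}(a) gives $\liminf\lambda_1(T)>1$.

Finally, suppose that the $C_l$ have the same law. Then every $\alpha_l$ equals $\alpha_c$, so \eqref{eq:gap} holds and $a_l>1$. The function $\phi(g)=g/(a_l+(a_l-1)g)$ is bounded and increasing on $(-1,\infty)$. Its primitive $\Psi$ is convex, so
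\[
\E[\phi(G_l)(G_k-G_l)]\le\E[\Psi(G_k)-\Psi(G_l)]=0.
\]
Thus $h_k(a_l)\le h_l(a_l)=1/\alpha$, which is \eqref{eq:cross}.\qed

\section{Relation with the State Evolution Constants}\label{app:const}

This appendix only matches notation and is not used in the proofs above. Theorems 3.8 and 3.9 of \cite{DDMKL} use scalars $a,\gamma$ and a matrix $V\succ0$ with $\|V\|=1$ such that
\[
\gamma V^2=I+\alpha\E\tilde B,\qquad \tilde B=V\cT V(aI-V\cT V)^{-1}.
\]
Put $S_0=V^2/a$, which is admissible when $a>1$, and $\lambda=a\gamma$. Then $\tilde B=S_0^{1/2}B_{S_0}S_0^{1/2}$, and the equation becomes $\Lambda(S_0)=\lambda I$.

\paragraph{The edge.}
Their $\lambda_b$ is a value of $\lambda$ for which $Q=\alpha\E[\tilde BQ\tilde B]$ has a nonzero solution $Q\succeq0$. Pair \eqref{eq:tangent} with $\rho=S_0^{1/2}QS_0^{1/2}$ and take expectations. The terms linear in $S^{-1}-S_0^{-1}$ cancel, leaving $\Tr(\rho\Lambda(S))\ge\lambda\Tr\rho$ for every admissible $S$. So this value is the $\lambda_b$ of \eqref{eq:const}.

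By \eqref{eq:tangent}, $\Lambda$ is convex as a function of $S^{-1}$. For diagonal weights, averaging $S^{-1}$ over conjugations by diagonal sign matrices therefore reduces the infimum to diagonal $S$. This gives the expression in \cite[Appendix C.3]{DDMKL}:
\[
\lambda_b=\max_l\ \inf_{a>\operatorname{ess\,sup}\cT_l}\ a\Bigl(1+\alpha\,\E\frac{\cT_l}{a-\cT_l}\Bigr).
\]

\paragraph{The outlier.}
Their $\lambda_s$ is specified by $\lambda_1(\alpha\E[\tilde B\otimes G])=1$. Since
\[
\lambda I-\Gamma(S_0)=(S_0^{-1/2}\otimes I)\bigl(I-\alpha\E[\tilde B\otimes G]\bigr)(S_0^{-1/2}\otimes I),
\]
this condition says that $\lambda_1(\Gamma(S_0))=\lambda$. When the constants in \eqref{eq:const} satisfy $\lambda_s>\lambda_b$, a stable solution $S_0$ at $\lambda_s$ meets it. Indeed, $\lambda_1(\Gamma(S_0))\ge\lambda_s$ by \eqref{eq:const}. A strict inequality is excluded by Proposition \ref{prop:lower}(a) and Theorem \ref{thm:general}(i).

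\end{document}
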